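# The Optimal Number of Random Measurements for Sparse Reconstruction in Pairs of Orthonormal Rational Function Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer function has $s$ nonzero coefficients in a pair of orthonormal rational function bases, truncated to $n$ functions with bound $K$ and mutual coherence $\mu$. Xiong, Chai and Zhang recover the coefficients by $l_1$ optimization from order $K^2\max\{s,\log n\}^2$ random frequency samples, when the signs are random and $\mu$ is small. We remove the random signs and the restriction on $\mu$. Every fixed vector that has a well-conditioned support and satisfies Fuchs' condition for the complete data, with a fixed margin, is recovered from order
$$K^2\big(s+\min\{\mu s^2,\,s^{3/2}\}\big)\log n$$
samples, with probability at least $1-1/n$. This order is optimal for every $\mu$. For random signs we obtain the optimal order $K^2s\log n$, under a coherence condition that is independent of $n$ and has a sharp constant.

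**Key words:** sparse system identification; pairs of orthonormal bases; $l_1$ optimization; dual certificate; sample complexity.

## 1 Introduction

A signal that needs many terms in one orthonormal basis may need few in the union of two. Donoho and Huo [3] and Elad and Bruckstein [4] showed that $l_1$ optimization finds such a representation when its length $s$ is below a constant times $1/\mu$, where $\mu$ is the mutual coherence. They observe the whole signal. In system identification, the bases consist of orthonormal rational functions (ORFs), and only $m$ values of the frequency response are observed.

Xiong, Chai and Zhang studied this problem in [1] and specialized it to FIR and Takenaka–Malmquist bases in [2]. Their main result [1, Theorem 4] fixes a support and draws the signs and the frequencies at random. It asserts recovery with probability $1-6\delta$ when
$$m\ge CK^2\max\{s,\ \log(n/\delta),\ C_F\}^2. \tag{1.1}$$
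The quantity $C_F$ grows without bound as $\mu^2s\log(2n/\delta)$ approaches a constant. Thus the theorem reaches sparsity of order $1/(\mu^2\log n)$, far beyond $1/\mu$, but its cost is quadratic in $s$. It also gives no guarantee for a prescribed sign pattern.

For a single basis these difficulties have been resolved. Candès and Romberg [5] obtained a bound linear in $s$ for random signs. Candès and Plan [6], using the golfing scheme of Gross [7], showed that order $K^2s\log n$ samples suffice for any fixed signs. Burstein, Iosevich and Krause [8] recently proved a restricted isometry bound for flat unitary matrices that is sharp for Walsh matrices.

The extensions to nonorthogonal systems by Kueng and Gross [9] and by Brugiapaglia, Dirksen, Jung and Rauhut [10] require every set of about $s$ functions to be well conditioned. For a pair of bases this can fail once $s$ is of order $1/\mu$. Poon, Keriven and Peyré treat fixed signs in coherent dictionaries, with a bound of order $s^{3/2}$ in [16] and a linear bound in [17], up to logarithms. Their separation hypothesis bounds the sum of the correlations with the support, which corresponds here to $\mu s=O(1)$. Larger sparsity is available for randomly generated signals [11–13], but those results do not cover a given support.

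For a given support and given signs, the standard criterion for recovery from complete data is that of Fuchs [14], also called the irrepresentable condition. With Gaussian measurements it yields recovery from order $s\log n$ samples [15]. We determine what it yields for samples of bounded functions. To our knowledge this was not known, and the answer differs from the Gaussian one.

The paper makes three contributions.

- **Arbitrary signs.** Under Fuchs' condition, order $K^2(s+\min\{\mu s^2,s^{3/2}\})\log(n/\delta)$ measurements suffice, whatever the coherence (Theorem 1).
- **Random signs.** In the model of [1], the bound (1.1) improves to order $K^2s\log(n/\delta)$, under a coherence condition free of $n$ (Theorem 2).
- **Optimality.** Both counts are necessary for some ORF pairs, and the constant in the coherence condition is sharp (Theorem 3).

Section 2 sets up the problem and Section 3 states the results. Section 4 proves the upper bounds from two auxiliary theorems, and Section 5 concludes. The lower bounds and the auxiliary theorems are proved in Appendices A–C.

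## 2 Sparse reconstruction in a pair of orthonormal bases

Let $(X,\nu)$ be a probability space, with $\langle f,g\rangle=\int f\bar g\,d\nu$ and norm $\|\cdot\|$. Let $\Phi=\{\phi_k\}_{k\le n_1}$ and $\Psi=\{\psi_l\}_{l\le n_2}$ be orthonormal systems. List their members as $d_1,\dots,d_n$, where $n=n_1+n_2$. Assume $|d_j|\le K$ everywhere, and put $\mu=\max_{k,l}|\langle\phi_k,\psi_l\rangle|$.

If $X$ is the unit circle with normalized arc length, this is the $H_2$ setting of two ORF bases. If $X$ is a grid of $N$ points with uniform measure, it is the matrix setting of [1, Theorem 4], where $K$ is written $\mu_M$.

We observe $H=\sum_j\theta_jd_j$ at independent points $z_1,\dots,z_m$ with law $\nu$, and solve
$$(P_1):\qquad \min_{\hat\theta\in\mathbb C^n}\|\hat\theta\|_1\quad\text{subject to}\quad\sum_j\hat\theta_jd_j(z_i)=H(z_i),\quad i\le m.$$
Fix a support $T$ of size $s$ and unimodular signs $\tau=(\tau_j)_{j\in T}$. We say that $(T,\tau)$ is *recovered* if every $\theta$ with this support and these signs is the unique solution of $(P_1)$.

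On a grid, our upper bounds also hold for a uniformly random $m$-element subset, as used in [1]. Indeed, the values of $m$ independent draws can be enlarged to such a subset, and adding measurements preserves recovery.

Let $S=\operatorname{span}\{d_j:j\in T\}$, and let $P$ be the orthogonal projection onto $S$. Let $\lambda$ be the least eigenvalue of the Gram matrix of $\{d_j\}_{j\in T}$. In the notation of [1], $\lambda=1-\|\Phi_{T_1}^*\Psi_{T_2}/N\|$. We assume $\lambda>0$ and set
$$\kappa=\frac{K^2s}{\lambda},\qquad \sigma_j=\|Pd_j\|,\qquad \sigma=\max_{j\notin T}\sigma_j .$$
The coefficient vector of $g\in S$ has Euclidean norm at most $\|g\|/\sqrt\lambda$. By Cauchy–Schwarz,
$$\sup|g|\le\sqrt\kappa\,\|g\|\quad(g\in S),\qquad \sigma\le\min\{1,\ \mu\sqrt{s/\lambda}\}. \tag{2.1}$$
Define $k_z\in S$ by $g(z)=\langle g,k_z\rangle$ for $g\in S$. Then $\|k_z\|^2\le\kappa$ and $\int\|k_z\|^2d\nu(z)=s$.

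**Definition 1.** A bounded function $h$ is a *certificate with margin* $\gamma\in(0,1]$ if
$$\langle h,d_j\rangle=\tau_j\quad(j\in T),\qquad |\langle h,d_j\rangle|\le1-\gamma\quad(j\notin T).$$
Its *size* is $R=\max\{\|h\|,\ \kappa^{-1/2}\sup|h|\}$.

**Definition 2.** Let $h_\tau$ be the unique element of $S$ with $\langle h_\tau,d_j\rangle=\tau_j$ for $j\in T$. We call $(T,\tau)$ *$\gamma$-admissible* if $h_\tau$ is a certificate with margin $\gamma$.

Admissibility is Fuchs' condition. It depends on the Gram matrix and not on the samples. The size of $h_\tau$ is $\|h_\tau\|\le\sqrt{s/\lambda}$.

Throughout, $0<\delta<1$ and $\ell=\log(10n/\delta)$. The letter $C$ denotes absolute constants.

## 3 The number of measurements for exact reconstruction by $l_1$ optimization

**Theorem 1 (Arbitrary signs).** *If $(T,\tau)$ is $\gamma$-admissible and*
$$m\ge CK^2\left(\frac{s}{\lambda\gamma^2}+\frac{\sigma s^{3/2}}{\lambda^{3/2}\gamma}\right)\log\frac{10n}{\delta}, \tag{3.1}$$
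*then $(T,\tau)$ is recovered with probability at least $1-\delta$. More generally, this conclusion holds if there is any certificate with margin $\gamma$ and size $R$, and*
$$m\ge C\left(\kappa+\frac{K^2R^2}{\gamma^2}+\frac{\sigma\kappa R}{\gamma}\right)\ell. \tag{3.2}$$

**Theorem 2 (Random signs).** *Fix $T$ and $\gamma\in(0,1]$, and suppose that*
$$\mu\sqrt{2s\log\frac{8\min\{n,\mu^{-2}\}}{\delta}}\le(1-\gamma)\lambda. \tag{3.3}$$
*Let the signs $\tau_j$ be independent, of mean zero, and independent of the samples. If*
$$m\ge \frac{CK^2s}{\lambda\gamma^2}\log\frac{10n}{\delta}, \tag{3.4}$$
*then $(T,\tau)$ is recovered with probability at least $1-\delta$.*

**Theorem 3 (Lower bounds).** *In (a) and (b), let $s\ge4$ be a power of $4$, let $K\ge2$ and $n\ge2s$ be integers, and let $\delta\le1/2$. Sampling may be with or without replacement.*

*(a) Let $L\ge1$ be a power of $4$ with $256L\le s$, and put $\mu_0=(sL)^{-1/2}$. There are a pair with $\mu\le\mu_0$ and a $1$-admissible $(T,\tau)$ with $\lambda=1$ for which recovery with probability $1-\delta$ requires*
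$$m\ge\frac{K^2\mu_0s^2}{128}\log\frac{\mu_0s}{16\delta}.$$

*(b) There are a pair with $\mu=0$ and a support $T$ for which recovery with probability $1-\delta$, for fixed or random real signs, requires $m\ge\frac14K^2s\log\frac{s}{2\delta}$.*

*(c) Fix $\delta$ and $\varepsilon>0$. There is a sequence of pairs and supports with $K=\lambda=1$ along which the left side of (3.3) tends to $1+\varepsilon$, while uniform random real signs are recovered with probability tending to $0$, even from complete data.*

*All these pairs can be taken to be real-rational ORFs sampled on a grid of roots of unity.*

**Corollary 1.** *Let $s,K,n$ be as in Theorem 3, let $\delta\le1/n$, and let $0\le\mu\le1$. Consider all pairs with bound $K$ and coherence at most $\mu$, and all $\frac12$-admissible $(T,\tau)$ with $|T|=s$ and $\lambda\ge\frac12$. The least $m$ that recovers each of them with probability $1-\delta$ is, up to absolute constants,*
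$$K^2\big(s+\min\{\mu s^2,\ s^{3/2}\}\big)\log(n/\delta).$$

*Proof.* The upper bound follows from (3.1) and (2.1). For the lower bound, let $L\ge1$ be the least power of $4$ with $\mu_0=(sL)^{-1/2}\le\mu$. Then $\mu_0\ge\frac12\min\{\mu,s^{-1/2}\}$. If $256L\le s$, apply Theorem 3(a), where $\mu_0s\ge16$. Otherwise, or if $\mu=0$, the minimum in the statement is at most $32s$, and Theorem 3(b) applies. Finally, $\log(1/\delta)\ge\frac12\log(n/\delta)$. ∎

**Remark 1 (Comparison with [1]).** Put $\rho=1-\lambda$. The proof in [1] uses $\frac12+\rho$ as a lower bound for the normalized sampled Gram matrix, but [1, Theorem 5] supplies only $\frac12-\rho$. Some restriction on $\rho$ is needed, because at $\rho=1$ the functions indexed by $T$ are dependent. With this correction, the argument of [1] covers the range
$$\mu\sqrt{2s\log(2n/\delta)}<\tfrac12-\rho .$$
In this range $\lambda>\frac12$, and (3.3) holds with $\gamma=\frac12$ and $6\delta$ in place of $\delta$. Theorem 2 therefore replaces (1.1) by $CK^2s\log(n/\delta)$ throughout the range.

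For a fixed pair of complete ORF bases, the displayed condition fails when the truncation is long enough, since $\mu$ does not decrease with $n$. Condition (3.3) has no such restriction.

**Remark 2.** The proof of Theorem 1 does not use orthogonality, so the theorem holds for any bounded dictionary. For real data on a grid, $\lambda>0$ and the existence of a certificate are necessary for recovery even from all $N$ samples [25, Chapter 4].

## 4 Proofs of Theorems 1 and 2

A *rule* is a linear functional $\mathcal Q(g)=\sum_ic_ig(z_i)$, whose coefficients may depend on the sample points. We use the standard duality criterion in this form.

**Lemma 1.** *Suppose that no nonzero $g\in S$ vanishes at all the sample points. Suppose also that a rule satisfies $\mathcal Q(d_j)=\bar\tau_j$ on $T$ and $|\mathcal Q(d_j)|<1$ off $T$. Then $(T,\tau)$ is recovered.*

*Proof.* Let $\theta+v$ be feasible with $v\ne0$. Then $v_{T^c}\neq0$ and $\sum_jv_j\mathcal Q(d_j)=0$. Hence
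$$\|\theta+v\|_1-\|\theta\|_1\ge\operatorname{Re}\sum_{j\in T}\bar\tau_jv_j+\|v_{T^c}\|_1\ge\sum_{j\notin T}(1-|\mathcal Q(d_j)|)\,|v_j|>0.\qquad∎$$

For a batch of $M$ points, write $\langle f,g\rangle_M=M^{-1}\sum_if(z_i)\overline{g(z_i)}$. We need three published inequalities.

**(I) Matrix Chernoff [20].** Let $Z_1,\dots,Z_M$ be i.i.d. nonnegative Hermitian forms on $S$, with $\mathbf EZ_1$ positive definite and $Z_1\le b\,\mathbf EZ_1$. Then $M^{-1}\sum Z_i\ge\frac12\mathbf EZ_1$, except with probability $se^{-M/(8b)}$. In particular, except with probability $se^{-M/(8\kappa)}$,
$$\langle g,g\rangle_M\ge\tfrac12\|g\|^2\qquad(g\in S). \tag{4.1}$$

**(II) Talagrand–Bousquet [21].** Let $Y_i$ be i.i.d. copies of a vector $Y$ in a finite-dimensional Hilbert space. Suppose $\|Y\|\le b$, $\mathbf E\|Y\|^2\le v^2$, and $\mathbf E|\langle Y,g\rangle|^2\le v_*^2$ for all unit $g$. For $x\ge1$, except with probability $e^{-x}$,
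$$\Big\|\frac1M\sum_iY_i-\mathbf EY\Big\|\le C\Big(\frac v{\sqrt M}+v_*\sqrt{\frac xM}+\frac{bx}M\Big).$$
One may always take $v_*=v$.

**(III) Hoeffding–Pinelis [22].** For independent unimodular $\tau_i$ of mean zero and a complex vector $a$, we have $|\sum\bar\tau_ia_i|\le\sqrt{2x}\,\|a\|_2$, except with probability $2e^{-x}$.

To prove Theorem 1 we approximate $\langle\cdot,h\rangle$ by a rule that is exact on $S$. The difficulty is that $Pd_j$ can be as large as $\sigma\sqrt\kappa$ where $h$ is large. The next theorem deals with this and leaves a remainder of small norm. The one after it removes the remainder. They are proved in Appendices B and C.

**Theorem 4.** *Let $\|h\|\le R$ and $\sup|h|\le\sqrt\kappa R$. Let $t\ge1$ and $M\ge16t\kappa\ell$. Except with probability $3ne^{-\ell}$, there are a rule $\mathcal Q_1$ on $2M$ random points and a function $f\in S$ with $\|f\|\le CR/\sqrt t$ such that*
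$$\langle g,h\rangle=\mathcal Q_1(g)+\langle g,f\rangle\qquad(g\in S),$$
$$|\langle d_j,h\rangle-\mathcal Q_1(d_j)-\langle d_j,f\rangle|\le CR\Big(K+\sigma\sqrt{\frac\kappa t}\Big)\sqrt{\frac\ell M}\qquad(j\notin T).$$

**Theorem 5.** *Let $f\in S$ and $M\ge10\kappa\ell$. Except with probability $5ne^{-\ell}$, a batch of $M$ random points satisfies (4.1) and carries a rule $\mathcal Q_2$ such that*
$$\mathcal Q_2(g)=\langle g,f\rangle\qquad(g\in S),$$
$$|\mathcal Q_2(d_j)-\langle d_j,f\rangle|\le C\|f\|\,(K+\sigma\sqrt\kappa)\sqrt{\frac\ell M}\qquad(j\notin T).$$

Theorem 5 is a version of golfing. Applied directly to $h_\tau$, with $\lambda$ and $\gamma$ fixed, it needs order $K^2(s+\sigma^2s^2)\ell$ samples. Theorem 4 is the step that lowers the exponent to $3/2$.

**Proof of Theorem 1.** It suffices to treat (3.2), since $h_\tau$ has size at most $\sqrt{s/\lambda}$. Put $M=\lfloor m/3\rfloor$ and $t=M/(16\kappa\ell)$. By (3.2), $t\ge1$.

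Apply Theorem 4 to the first $2M$ points. Conditionally on them, apply Theorem 5 to $f$ and the next $M$ points. Both conclusions hold except with probability $8ne^{-\ell}\le\delta$.

The rule $\mathcal Q=\mathcal Q_1+\mathcal Q_2$ agrees with $\langle\cdot,h\rangle$ on $S$, so $\mathcal Q(d_j)=\bar\tau_j$ on $T$. For $j\notin T$, the bound $\|f\|\le CR/\sqrt t$ and the choice of $t$ give
$$|\mathcal Q(d_j)-\langle d_j,h\rangle|\le CR\Big(K+\sigma\sqrt{\frac\kappa t}\Big)\sqrt{\frac\ell M}\le C\Big(KR\sqrt{\frac\ell m}+\frac{\sigma\kappa R\,\ell}m\Big).$$
This is at most $\gamma/2$ when the constant in (3.2) is large enough. Lemma 1 and (4.1) finish the proof. ∎

**Proof of Theorem 2.** We use the least squares certificate, as in [5] and [1], with a union bound weighted by the $\sigma_j^2$.

Apply Bessel's inequality for $\Phi$ and for $\Psi$ to an orthonormal basis of $S$. This gives $\sum_j\sigma_j^2\le2s$, and hence $\sum_{j\notin T}\sigma_j^2\le s$. For $j\notin T$ put
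$$\delta_j=\frac\delta4\Big(\frac1n+\frac{\sigma_j^2}s\Big),\qquad \ell_j=\log\frac2{\delta_j}.$$
Then $\sum\delta_j\le\delta/2$ and $1\le\ell_j\le\log(8\min\{n,s/\sigma_j^2\}/\delta)\le\ell$.

The function $x\log(8\min\{n,s/x\}/\delta)$ increases on $(0,1]$. Also $\sigma_j^2\le\mu^2s/\lambda\le1$, by (2.1) and (3.3). Using (3.3) again, we obtain
$$2\sigma_j^2\ell_j\le(1-\gamma)^2\lambda,\qquad\text{and hence}\qquad\kappa\sigma_j^2\ell_j\le K^2s. \tag{4.2}$$

By (3.4), inequality (4.1) holds with $M=m$, except with probability $se^{-2\ell}$. On this event, let $\hat Pg\in S$ be the least squares fit to the samples of $g$. For $g\in S$, let $a(g)\in\mathbb C^T$ be its coefficient vector. Define the rule
$$\mathcal Q(g)=\sum_{i\in T}\bar\tau_i\,a_i(\hat Pg).$$
It satisfies $\mathcal Q(d_j)=\bar\tau_j$ on $T$. For $j\notin T$, write $d_j=Pd_j+r_j$.

We have $\|a(Pd_j)\|_2\le\sigma_j/\sqrt\lambda$. By (III) and (4.2), $|\mathcal Q(Pd_j)|\le1-\gamma$, except with probability $\delta_j$.

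Next let $\zeta_j=m^{-1}\sum_ir_j(z_i)k_{z_i}$, whose mean is $Pr_j=0$. From
$$\tfrac12\|\hat Pr_j\|^2\le\langle r_j,\hat Pr_j\rangle_m=\langle\zeta_j,\hat Pr_j\rangle$$
we get $\|\hat Pr_j\|\le2\|\zeta_j\|$. Apply (II) with
$$x=\ell_j,\quad v^2=2K^2s+2\kappa\sigma_j^2,\quad v_*=K+\sigma_j\sqrt\kappa,\quad b=\sqrt\kappa\,v_*.$$
By (4.2) and $m\ge\kappa\ell$, we have $\|\zeta_j\|\le CK\sqrt{(s+\ell)/m}$, except with probability $\delta_j/2$.

Condition on the samples, and take the better of Cauchy–Schwarz and (III) with $x=2\ell$. Except with probability $2e^{-2\ell}$,
$$|\mathcal Q(r_j)|\le\sqrt{\min\{s,4\ell\}}\ \frac{2\|\zeta_j\|}{\sqrt\lambda}\le CK\sqrt{\frac{s\ell}{\lambda m}}\le\frac\gamma2 .$$
The exceptional probabilities sum to at most $\delta/2+\delta/4+2ne^{-2\ell}\le\delta$. Lemma 1 applies. ∎

## 5 Conclusion

For a single basis, fixed signs and random signs cost the same order of measurements. For a pair of bases this remains true only while $\mu s$ is bounded. Beyond that point, admissible fixed signs cost an extra factor $\min\{\mu s,\sqrt s\}$ in the worst case. Random signs keep the linear cost up to the threshold (3.3).

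The lower bounds concern $(P_1)$ with sampling from $\nu$. They do not exclude better results for other decoders or sampling laws. We do not claim that the dependence on $\lambda$ and $\gamma$ is optimal.

## Appendix A. Proof of Theorem 3

**Reductions.** It suffices to construct real systems on finite spaces with rational masses. The following operations preserve $\mu$, $\lambda$ and admissibility.

1. To increase $n$, take the product with a cube $\{\pm1\}^k$ and add its coordinate functions to $\Psi$.
2. To pass from a bound $K_0$ to $K$, multiply the functions by $K/K_0$ and the masses by $K_0^2/K^2$. Put the remaining mass on a new point where all the functions vanish.
3. Split the points into equal masses. This gives a uniform space with $N'$ points, where $N'$ is as large as we wish.
4. Put $N=2N'$. Group the $N$-th roots of unity into the conjugate pairs and the pair $\{1,-1\}$, and assign one point of the space to each pair. Interpolate each function by a polynomial in $z^{-1}$ of degree less than $N$.

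The polynomials in step 4 have real coefficients. Their inner products on the grid equal their $H_2$ inner products. They are therefore real-rational ORFs, bounded by $K$ on the grid.

**A coupon bound.** Suppose that recovery requires a sample in each of $p$ disjoint sets of mass $\eta\le1/4$. If $m\le N/2$, a given set is missed with probability at least $(1-2\eta)^m\ge e^{-4\eta m}$, in either sampling model. Multinomial and multivariate hypergeometric counts are negatively associated [23]. Hence all $p$ sets are hit with probability at most $\exp(-pe^{-4\eta m})$. For $\delta\le1/2$, success with probability $1-\delta$ forces
$$m\ge\frac1{4\eta}\log\frac p{2\delta}. \tag{A.1}$$
We take $N$ so large that (A.1) also holds when $m>N/2$.

**A flat pair.** For $q=4^k$, let $U_q=(J-2I)^{\otimes k}$, where $J$ is the $4\times4$ all-ones matrix. This is a symmetric Hadamard matrix with row sums $\sqrt q$. Let $w_0,\dots,w_{s-1}$ be the orthonormal Walsh basis of $\mathbb R^s$, with $w_0=s^{-1/2}\mathbf 1$. Each $w_r$ is an eigenvector of $U_s$ with eigenvalue $\pm\sqrt s$, so $U_sw_r$ has entries $\pm1$.

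On $X_0=\{1,\dots,s\}\times\{1,\dots,L\}$ with uniform measure, define
$$\phi_i^0(x,y)=(U_s)_{xi},\qquad e_r=\sum_iw_r(i)\phi^0_i,\qquad\psi_{r,l}(x,y)=e_r(x)\,(U_L)_{yl}.$$
Each of these three families is orthonormal and takes values $\pm1$. Moreover,
$$e_r=L^{-1/2}\sum_{l=1}^L\psi_{r,l},\qquad\langle e_q,\psi_{r,l}\rangle=L^{-1/2}\,1_{\{q=r\}}. \tag{A.2}$$

**Proof of (b).** Take $L=1$ and $\Phi=\{\phi_i^0\}$, and let $T$ index all of $\Phi$. Obtain $\Psi$ from reduction 1. If some value of $x$ is not sampled, there is a nonzero real null vector $v$ supported on $T$. For real $\theta$ and small $u>0$, one of $\theta\pm uv$ has $l_1$ norm at most $\|\theta\|_1$, so recovery fails. Apply (A.1) with $p=s$ and $\eta=1/(K^2s)$.

**Proof of (c).** Take $\Phi=\{\phi_i^0\}$ and $\Psi=\{\psi_{r,l}\}$, and let $T$ index $\Phi$. Then $\mu=(sL)^{-1/2}$. By (A.2), for each $r$ the complete data have a null vector with $v_T=w_r$ and $\|v_{T^c}\|_1=\sqrt L$. So recovery fails if $\max_r|\langle\tau,w_r\rangle|>\sqrt L$.

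For uniform signs, $\max_r|\langle\tau,w_r\rangle|/\sqrt{2\log s}\to1$ in probability. This is the known asymptotic formula for the nonlinearity of a random Boolean function; see [24]. Let $L\to\infty$ through powers of $4$, and let $s$ be the least power of $4$ with $2\log s\ge(1+\varepsilon)^2L$. Recovery then fails with probability tending to $1$. The left side of (3.3) equals $\sqrt{2\log(8sL/\delta)/L}$, which tends to $1+\varepsilon$.

**Proof of (a).** We add a few points of very small mass, each of which must be sampled. Put
$$p=\tfrac18\sqrt{s/L}=\tfrac18\mu_0s,\qquad\beta=\frac1{4p}=2\sqrt{L/s}.$$
Adjoin to $X_0$ points $\xi_1,\dots,\xi_p$, each of mass $1/(ps)$, and give $X_0$ total mass $1-1/s$. Multiply the functions above by $\varrho=(1-1/s)^{-1/2}$ and extend them by zero. Orthonormality and (A.2) are preserved. Let $\iota_r=\sqrt{ps}\,1_{\{\xi_r\}}$, which has norm one.

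Define the $p\times p$ matrix
$$\Gamma=\sqrt{1-\beta}\,I-\frac cp\mathbf 1\mathbf 1^{\mathsf T},\qquad c=\sqrt{1-\beta}-\sqrt{1-4\beta/3}\le\frac\beta4.$$
Comparing eigenvalues gives $\Gamma^2=(1-\beta)I-\frac43\beta^2\mathbf 1\mathbf 1^{\mathsf T}$. Every row and column of $\Gamma$ has $l_1$ norm at most $\sqrt{1-\beta}+c\le1$. Set
$$g_0=\frac{\sqrt3}2e_0+\sqrt\beta\sum_{r=1}^p\iota_r,$$
$$g_r=\sqrt\beta\,\iota_r-\frac{2\beta}{\sqrt3}e_0+\sum_{q=1}^p\Gamma_{qr}e_q\quad(1\le r\le p),\qquad g_r=e_r\quad(p<r<s).$$
These functions are orthonormal. Indeed, $\|g_0\|^2=\frac34+p\beta=1$, and for $1\le q,r\le p$,
$$\langle g_0,g_r\rangle=\beta-\beta=0,\qquad\langle g_q,g_r\rangle=\beta1_{\{q=r\}}+\tfrac43\beta^2+(\Gamma^2)_{qr}=1_{\{q=r\}}.$$

Let $\Phi$ consist of the functions $\phi_i=\sum_rw_r(i)g_r$ for $i\le s$. Let $\Psi=\{\psi_{r,l}:1\le r\le p,\ l\le L\}$, which has $pL\le s$ members. Let $T$ index $\Phi$, so that $\lambda=1$, and take $\tau=\mathbf 1$.

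*Boundedness.* At the new points, $\phi_i(\xi_r)=\frac{\sqrt s}2(w_0(i)+w_r(i))\in\{0,1\}$. On $X_0$ we have $|g_0-e_0|\le\varrho/4$, and $|g_r-e_r|\le3\beta\varrho$ for $1\le r\le p$. Hence $|\phi_i-\phi_i^0|\le\varrho/\sqrt s$ on $X_0$. All members of the pair are therefore bounded by $2$.

*Coherence.* By (A.2),
$$|\langle\phi_i,\psi_{r,l}\rangle|=L^{-1/2}\Big|\sum_{q=1}^pw_q(i)\Gamma_{rq}\Big|\le(sL)^{-1/2}=\mu_0.$$

*Admissibility.* The function $h_\tau=\sum_i\phi_i=\sqrt s\,g_0$ is orthogonal to $\Psi$. Thus $\gamma=1$.

*Failure.* Fix $1\le r\le p$. Let $y=\Gamma(\mathbf u_r-\beta\mathbf 1)$, where $\mathbf u_r$ is the $r$-th coordinate vector. Then $\|y\|_1\le5/4$, and
$$g_r+\beta\Big(g_0-\sum_{q=1}^pg_q\Big)-L^{-1/2}\sum_{q=1}^p\sum_{l=1}^Ly_q\psi_{q,l}=\sqrt\beta\,\iota_r. \tag{A.3}$$
To check this, note that the $\iota$ terms cancel inside the parentheses. The coefficient of $e_0$ is $\frac{2\beta}{\sqrt3}(-1+\frac34+p\beta)=0$. The terms $e_1,\dots,e_p$ cancel by (A.2).

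Expand the left side of (A.3) in the pair, using $g_q=\sum_iw_q(i)\phi_i$. Its coefficient vector $v$ satisfies
$$\sum_{i\in T}v_i=\beta\sqrt s=2\sqrt L,\qquad\|v_{T^c}\|_1\le\tfrac54\sqrt L.$$
Suppose $\xi_r$ is not sampled. Then $\theta-uv$ is feasible for every $u$. If $\theta$ is positive on $T$, its $l_1$ norm exceeds that of $\theta-uv$ for small $u>0$.

Recovery thus requires all $p$ points. After reduction 2, each has mass $\eta=4/(K^2ps)=32/(K^2\mu_0s^2)$. Inequality (A.1) gives (a). ∎

## Appendix B. Proof of Theorem 4

Fitting a control variate on one batch and averaging on another is a familiar Monte Carlo device; see [18]. Here the fit uses an inner product that combines the exact one with a sampled term weighted by $|h|^2$. The weight makes the fitted functions small where $h$ is large.

Call the two batches $z_1,\dots,z_M$ and $z_1',\dots,z_M'$.

**Step 1: the weighted projection.** Put $\omega=t|h|^2/(\kappa R^2)$. Then $0\le\omega\le t$ and $\int\omega\,d\nu\le t/\kappa$. Define
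$$[g,g']=\langle g,g'\rangle+\frac1M\sum_{i=1}^M\omega(z_i)g(z_i)\overline{g'(z_i)}.$$
On $S$, each form $Z_i(g)=\|g\|^2+\omega(z_i)|g(z_i)|^2$ is at most $(1+t\kappa)\|g\|^2$, and hence at most $2t\kappa\,\mathbf EZ_i(g)$. Apply (I) to these forms, and the scalar Chernoff bound to $\omega(z_i)/t$. Except with probability $(s+1)e^{-\ell}$,
$$\int\omega|g|^2d\nu\le2[g,g]\quad(g\in S),\qquad\frac1M\sum_i\omega(z_i)\le\frac{2t}\kappa. \tag{B.1}$$
Fix a first batch satisfying (B.1).

For $j\notin T$, define $q_j\in S$ by $[q_j,g]=[d_j,g]$ for all $g\in S$. We have $\langle d_j,g\rangle=\langle Pd_j,g\rangle$ on $S$. So Cauchy–Schwarz and (B.1) give
$$|[d_j,g]|^2\le(\sigma^2+2K^2t/\kappa)\,[g,g]\qquad(g\in S).$$
Taking $g=q_j$, we get
$$\|q_j\|^2\le[q_j,q_j]\le\sigma^2+2K^2t/\kappa. \tag{B.2}$$

Put $V=R(K+\sigma\sqrt{\kappa/t})$. By (B.1) and (B.2),
$$\|hq_j\|^2=\frac{\kappa R^2}t\int\omega|q_j|^2d\nu\le\frac{2\kappa R^2\sigma^2}t+4K^2R^2.$$
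We also have $\|hd_j\|\le KR$, and $\sup|q_j|\le\sigma\sqrt\kappa+K\sqrt{2t}$ by (2.1). Therefore
$$\|h(d_j-q_j)\|\le3V,\qquad\sup|h(d_j-q_j)|\le3\sqrt{t\kappa}\,V. \tag{B.3}$$

**Step 2: the sampling error.** Define
$$\mathcal E(g)=\langle g,h\rangle-\frac1M\sum_{i=1}^Mg(z_i')\overline{h(z_i')}.$$
The $q_j$ do not depend on the second batch. Use (II), (B.3) and $t\kappa\ell\le M$. For each $j\notin T$, except with probability $e^{-\ell}$,
$$|\mathcal E(d_j-q_j)|\le CV\Big(\sqrt{\frac\ell M}+\frac{\sqrt{t\kappa}\,\ell}M\Big)\le CV\sqrt{\frac\ell M}. \tag{B.4}$$
Apply (II) also to $Y=h(z)k_z$, with $v=v_*=\sqrt\kappa R$ and $b=\kappa R$. Except with probability $e^{-\ell}$,
$$|\mathcal E(g)|\le CR\sqrt{\frac{\kappa\ell}M}\,\|g\|\le\frac{CR}{\sqrt t}\|g\|\qquad(g\in S). \tag{B.5}$$
The total exceptional probability is at most $(n+2)e^{-\ell}\le3ne^{-\ell}$.

**Step 3: the rule.** Define $f\in S$ by $[g,f]=\mathcal E(g)$ for all $g\in S$. Then $\|f\|^2\le[f,f]=\mathcal E(f)$, so (B.5) gives $\|f\|\le CR/\sqrt t$. Set
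$$\mathcal Q_1(g)=\frac1M\sum_ig(z_i')\overline{h(z_i')}+\frac1M\sum_i\omega(z_i)g(z_i)\overline{f(z_i)}.$$
For every bounded $g$,
$$\langle g,h\rangle-\mathcal Q_1(g)-\langle g,f\rangle=\mathcal E(g)-[g,f].$$
The right side vanishes on $S$. For $g=d_j$ it equals $\mathcal E(d_j-q_j)$, because $[d_j,f]=[q_j,f]=\mathcal E(q_j)$. Inequality (B.4) completes the proof. ∎

## Appendix C. Proof of Theorem 5

We run the golfing scheme of [6, 7] one sample at a time, as a relaxed randomized Kaczmarz iteration [19]. The step size grows as the residual shrinks.

Assume $\|f\|=1$, and put $\Lambda=M/(10\ell)\ge\kappa$. Starting from $f_0=f$, write $x_i=\|f_i\|$ and set
$$\alpha_i=\frac1{\Lambda(1+\ell x_{i-1})},\qquad c_i=\alpha_if_{i-1}(z_i),\qquad f_i=f_{i-1}-c_ik_{z_i}.$$
Since $\alpha_i\|k_{z_i}\|^2\le1$,
$$x_{i-1}^2-x_i^2\ge\alpha_i|f_{i-1}(z_i)|^2. \tag{C.1}$$
Thus $|c_i|^2\le2\alpha_ix_{i-1}(x_{i-1}-x_i)$. Also $|c_i|\le\sqrt\kappa\,\alpha_ix_{i-1}$ and $\alpha_ix_{i-1}\le1/(\Lambda\ell)$. So, for every realization,
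$$|c_i|\le\frac1{\ell\sqrt\Lambda},\qquad\sum_i|c_i|^2\le\frac2{\Lambda\ell}. \tag{C.2}$$

**Step 1: the residual is small.** Let $W_i=|f_{i-1}(z_i)|^2/(\Lambda x_{i-1}^2)$, with $W_i=1/\Lambda$ if $x_{i-1}=0$. Then $0\le W_i\le1$, and its mean given the past is $1/\Lambda$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbf E\,e^{-\sum_iW_i}\le e^{-M/(2\Lambda)}=e^{-5\ell}.$$
Hence $\sum_iW_i\ge4\ell$, except with probability $e^{-\ell}$.

The function $F(x)=\ell x+\log x$ is concave. If $x_M>0$, then (C.1) gives
$$F(x_{i-1})-F(x_i)\ge\frac{1+\ell x_{i-1}}{x_{i-1}}\cdot\frac{x_{i-1}^2-x_i^2}{2x_{i-1}}\ge\frac{W_i}2 .$$
Summing, $\log x_M\le F(x_M)\le F(1)-2\ell=-\ell$. So $x_M\le e^{-\ell}$ on this event.

**Step 2: functions orthogonal to $S$.** Fix $r\perp S$ with $|r|\le1$. The variables $D_i=\operatorname{Re}(\bar c_ir(z_i))$ are martingale differences, because $\langle r,f_{i-1}\rangle=0$. Put $a=\ell\sqrt\Lambda/2$. By (C.2), $|aD_i|\le1/2$ and $a^2\sum D_i^2\le\ell/2$. Since $1+u\ge e^{u-u^2}$ for $|u|\le1/2$,
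$$1=\mathbf E\prod_i(1+aD_i)\ge e^{-\ell/2}\,\mathbf E\,e^{a\sum_iD_i}.$$
Therefore $\sum D_i\le3/\sqrt\Lambda$, except with probability $e^{-\ell}$. Apply this to $r$ multiplied by each fourth root of unity. Except with probability $4e^{-\ell}$,
$$\Big|\sum_i\bar c_ir(z_i)\Big|\le\frac5{\sqrt\Lambda}. \tag{C.3}$$

The vector $\zeta=M^{-1}\sum_ir(z_i)k_{z_i}$ has mean zero, and $\mathbf E\|\zeta\|^2\le s/M$. By Markov's inequality, except with probability $e^{-\ell}$,
$$\|\zeta\|^2\le se^\ell/M. \tag{C.4}$$

**Step 3: the rule.** Inequality (4.1) holds except with probability $se^{-\ell}$. On this event there is $u\in S$ with $\langle g,u\rangle_M=\langle g,f_M\rangle$ for all $g\in S$, and $\|u\|\le2x_M\le2e^{-\ell}$. Define
$$\mathcal Q_2(g)=\sum_i\bar c_ig(z_i)+\langle g,u\rangle_M.$$
Since $f=\sum_ic_ik_{z_i}+f_M$, we have $\mathcal Q_2(g)=\langle g,f\rangle$ on $S$.

For $r$ as in Step 2, inequality (C.4) and $s\le e^\ell$ give $|\langle r,u\rangle_M|=|\langle\zeta,u\rangle|\le2/\sqrt M$. Together with (C.3), this yields $|\mathcal Q_2(r)|\le18\sqrt{\ell/M}$.

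Apply this bound to $r=(d_j-Pd_j)/(K+\sigma\sqrt\kappa)$ for each $j\notin T$. It is the required estimate, because $\mathcal Q_2(d_j)-\langle d_j,f\rangle=\mathcal Q_2(d_j-Pd_j)$. The exceptional probabilities sum to at most $(1+s+5(n-s))e^{-\ell}\le5ne^{-\ell}$. ∎
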